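# THE ASYMPTOTIC CAPACITY OF KEEP-AND-REFRESH SUBSPACE ADAPTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Displacement-aware zeroth-order Muon (DAZM) updates an $m\times n$ weight matrix inside a two-sided rank-$r$ subspace. At each refresh it keeps $p$ directions per side and draws the other $r-p$ at random. We determine how fast any method with this structure can approach a prescribed target, allowing every inner optimizer, every retention rule and full knowledge of the target. Suppose that the aspect ratio is bounded, that $p/r$ is bounded away from zero, and that the required weight change has rank $s$ with $r\ll s\ll\min\{m,n\}$. As $\delta\to0$, the optimal number of refreshes for mean squared error $\delta$ is

$$(1+o(1))\,\frac{(m+n)\,s}{2p(r-p)}\,\log\frac1\delta .$$

In this regime the best split is $p=r/2$, and the largest possible speed-up over random refresh is asymptotically $mn/(2(m+n)s)$. When the rank is proportional to the dimension, the speed-up is at most a constant. The lower bound uses a log-determinant potential and a trade-off between rotating a retained direction and updating along it. A method that knows the target attains the bound by alternating between the two sides. On the quadratic loss, exact function values can replace that knowledge.

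## 1 INTRODUCTION

Zeroth-order (ZO) methods fine-tune language models using forward passes only (Malladi et al., 2023). Many of them control the variance of their estimates by working in a low-rank subspace that is periodically resampled (Chen et al., 2025; Yu et al., 2025; Lang et al., 2026). Resampling forgets whatever the previous subspace had found. DAZM (Anonymous, 2026) therefore keeps the $p$ leading singular directions of the latest displacement on each side and resamples only the remaining $q=r-p$.

The analysis of DAZM shows that the new subspace captures a large part of the gradient *if* the kept directions are aligned with its dominant singular vectors. It does not determine how quickly alignment can be acquired. Alignment is also used up: once the weights have moved along a direction, that direction has to be replaced, and the replacement must be assembled from random vectors. This raises a question: *how much faster than random refresh can the best retention rule be?*

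We answer it by removing every obstacle except the refresh mechanism. The method may know the target, move arbitrarily inside its current subspace, and keep any $p$-dimensional part of each side. A lower bound in this model applies to DAZM for every step size, momentum, interval length and query budget. We find that one refresh can remove about $2pq/(m+n)$ from a log-determinant measure of the remaining displacement, and no more. We call this number the capacity of a refresh. Our contributions are the following.

- **A lower bound for all retention rules.** Theorem 1 bounds the capacity for every target and every accuracy. It requires a bounded aspect ratio and $r\le c\min\{m,n\}$ for a small constant $c$.
- **A matching construction.** Theorem 2 gives a method, with access to the target, that attains the leading constant at high accuracy when $p\asymp r\ll s\ll\min\{m,n\}$. It keeps left and right directions that belong to *different* singular modes.
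- **The value of retention.** Under these conditions the best speed-up for a square layer is asymptotically $n/(4s)$, whatever the value of $r$. For targets of rank proportional to $n$, it is bounded by a constant.

## 2 RELATED WORK

**Low-rank ZO Optimization.** LOZO (Chen et al., 2025), SubZero (Yu et al., 2025), ZO-Muon (Lang et al., 2026) and ZO-MOPI (Chen & Ma, 2026) resample their search subspaces at random. The closest work is DAZM (Anonymous, 2026), from which we take the refresh mechanism. Its Theorem 1 controls the projected gradient, and its Theorem 2 bounds the capture ratio in terms of an alignment error. Neither limits what another retention rule could achieve. We know of no earlier lower bound for this class of methods.

**Subspace Methods with Memory.** Kozak et al. (2021) analyze descent in independent random subspaces, and Ghosh et al. (2026) add memory to that scheme. Kuruzov et al. (2026) prove lower bounds for exact subspace methods that remember windows and weighted sums of past gradients and steps. These works treat vector variables. The interaction between a left and a right subspace, which determines our constant, does not arise there.

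**Low-rank Recovery and Determinant Potentials.** Allen et al. (2026) recover low-rank gradients from directional derivatives, and Kacham & Woodruff (2023) prove measurement lower bounds for adaptive matrix recovery. Those results concern information, whereas our bound holds when the target is known. Bounding the change of a determinant per operation goes back to Morgenstern (1973), and the regularized log-determinant is a standard surrogate for rank (Fazel et al., 2003). The block minimization in Lemma 1 is an analogue of classical completion formulas (Dempster, 1972; Davis et al., 1982). The projection recursion in Lemma 4 is that of sketch-and-project methods (Gower & Richtárik, 2015).

## 3 PRELIMINARIES

### 3.1 KEEP-AND-REFRESH METHODS

Let $d=\min\{m,n\}$, $0\le p<r<d$ and $q=r-p$. For a subspace $U$, let $P_U$ be its orthogonal projector and let $Q_U=I-P_U$. Subspaces $U\subseteq\mathbb R^m$ and $V\subseteq\mathbb R^n$ define the search space

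$$\mathcal S(U,V)=\{P_UDP_V: D\in\mathbb R^{m\times n}\}.$$

A *keep-and-refresh method* starts at $W_{\rm init}$. Each of $U_0$ and $V_0$ is spanned by $r$ independent standard Gaussian vectors. Interval $k=0,1,\dots$ has three steps.

1. **Update.** Add any element of $\mathcal S(U_k,V_k)$ to the weights, and call the result $W_k$.
2. **Keep.** Choose $p$-dimensional subspaces $E_k\subset U_k$ and $F_k\subset V_k$.
3. **Refresh.** Form $U_{k+1}$ and $V_{k+1}$ by adjoining $q$ standard Gaussian vectors to each of $E_k$ and $F_k$. These vectors are independent of one another and of the past.

The choices may depend measurably on the whole past, on additional randomness and on the target. DAZM with random initial bases is such a method on each layer, because all Muon steps of an interval lie in the same search space. Purely random refresh is the case $p=0$.

### 3.2 REFRESH COMPLEXITY

Fix a target $W^\star$. Let $\Delta=W^\star-W_{\rm init}$ have rank $s\ge1$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$. The residual after $K$ refreshes is $X_K=W^\star-W_K$.

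Let $K^\star(\delta)$ be the least $K$ for which some method achieves $\mathbb E\|X_K\|_F^2\le\delta$. We measure the cost of linear convergence by

$$\underline\kappa=\liminf_{\delta\to0}\frac{K^\star(\delta)}{\log(1/\delta)},\qquad \overline\kappa=\limsup_{\delta\to0}\frac{K^\star(\delta)}{\log(1/\delta)} .$$

At finite accuracy, the relevant measure of the target is

$$\mathcal I_h(\delta)=\sum_{i=1}^h\log\Big(1+\frac{h\sigma_i^2}{\delta}\Big).\tag{1}$$

A lower bound on $K^\star$ is an optimization lower bound for every loss with quadratic growth around $W^\star$. The basic example is

$$\mathcal F(W)=\tfrac12\|W-W^\star\|_F^2 .\tag{2}$$

This loss satisfies Assumptions 1–3 of Anonymous (2026) with zero noise, and $\nabla\mathcal F(W_K)=-X_K$.

### 3.3 RANDOM REFRESH AND MATCHED RETENTION

DAZM keeps the left and right singular vectors of the same modes. We call the idealized version of this rule *matched retention*. It aligns both sides with $p$ modes of $\Delta$, removes those modes, and proceeds to the next $p$.

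**Proposition 1 (Elementary benchmarks)** *If $p=0$, then $\underline\kappa=\overline\kappa=\kappa_{\rm rnd}:=-1/\log(1-r^2/(mn))$. If $p\ge1$, then*

$$\kappa_0\le\underline\kappa\le\overline\kappa\le\lceil s/p\rceil\,\kappa_0,\qquad \kappa_0:=-1\Big/\log\Big(1-\frac q{\max\{m,n\}-p}\Big),$$

*where the upper bound is achieved by matched retention.*

This settles the case $s\le p$. For larger ranks it leaves a gap of order $s/p$. Closing the gap requires showing that a method cannot make progress on many modes at once.

## 4 METHODS

### 4.1 STEERING AND WRITING

Fresh left vectors have two uses. They can *steer* the kept subspace towards a chosen vector $a$: at each refresh, the method keeps the projection of $a$ onto its current left space. They can also *write* a matrix $av^\top$ while $v$ is held on the right: the method splits an estimate of $a$ into pieces lying in successive left spaces and adds one piece per interval.

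Either operation takes about $m/q$ intervals to reduce its squared error by a factor $e$. Writing places no condition on the left retention rule. The same fresh vectors can therefore steer towards one vector while writing another. Lemma 4 defines the steered estimate $\hat a$ and the written estimate $\tilde a$. The right side is symmetric, with $n$ in place of $m$.

### 4.2 ALTERNATING SUBSPACE ADAPTATION

Let $p\ge1$ and $J=\lceil s/p\rceil$. Split the compact SVD of $\Delta$ into consecutive blocks of $p$ modes, the last possibly smaller:

$$\Delta=\sum_{j=1}^JA_j\Sigma_jA_j'^\top .$$

In each phase, one side holds its kept subspace. The other side writes the current block while steering towards the next.

**Algorithm 1** Alternating steering and writing

**Require:** $\Delta$ and a resolution $\lambda>0$.

1. Set $L_j=\log(1+\sigma_{(j-1)p+1}^2/\lambda)$ for $1\le j\le J$, and set $L_0=L_1$.
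2. For $j=0,\dots,J$:
   - If $j$ is even, run $\lceil mL_j/q\rceil$ intervals with the right kept subspace held fixed. If $j<J$, steer the left side towards $A_{j+1}$, obtaining $\hat A_{j+1}$. If $j>0$, simultaneously write $\tilde A_j\Sigma_j\hat A_j'^\top$.
   - If $j$ is odd, run $\lceil nL_j/q\rceil$ intervals with the left kept subspace held fixed. If $j<J$, steer the right side towards $A'_{j+1}$, obtaining $\hat A'_{j+1}$. Simultaneously write $\hat A_j\Sigma_j\tilde A_j'^\top$.

Two consecutive phases handle $2p$ modes in about $(m+n)/q$ intervals per unit of $L_j$. This gives the rate $2pq/(m+n)$.

### 4.3 A POTENTIAL THAT UPDATES CANNOT CHANGE

Algorithm 1 leaves one side idle, so one might hope to double its speed. The following potential rules this out.

Let $f(Y)=\log\det(I+YY^\top)$. In orthonormal bases adapted to $U\oplus U^\perp$ and $V\oplus V^\perp$, write

$$X=\begin{pmatrix}M&B\\ C&Z\end{pmatrix},\qquad S=I+Z^\top Z,\qquad T=S+B^\top B .\tag{3}$$

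An update changes only $M$. Let $\beta_j$ be the eigenvalues of $BS^{-1}B^\top$, and put

$$\Phi(X;U,V)=f(Q_UX)+f(XQ_V)-f(Z)=f(Q_UX)+\sum_j\log(1+\beta_j).$$

For a small parameter $\tau>0$, define

$$\Pi^{\rm L}(X;U,V)=f(Q_UX)+\sum_j\min\{\log(1+\beta_j),\tau\}=\Phi-\sum_j\big(\log(1+\beta_j)-\tau\big)_+ .\tag{4}$$

Set $\Pi^{\rm R}(X;U,V)=\Pi^{\rm L}(X^\top;V,U)$ and

$$\Pi=\frac{m\Pi^{\rm L}+n\Pi^{\rm R}}{m+n}.$$

Now take the blocks (3) relative to the kept subspaces, and let $P$ project onto the row space of $BS^{-1/2}$. To leading order, left steering lowers $m\Pi^{\rm L}$ by at most $q\operatorname{tr}(P(I-S^{-1}))$. Writing along the kept left directions lowers $n\Pi^{\rm R}$ by at most $q\operatorname{tr}(PS^{-1})$. These two bounds sum to $q\operatorname{tr}P\le pq$, so the two uses of a kept direction share one budget. Lemma 3 makes this precise.

### 4.4 CONVERGENCE ANALYSIS

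**Theorem 1 (Capacity bound)** *For every $\zeta\in(0,1)$ and $\Lambda\ge1$ there is $c>0$ with the following property. Suppose that $\max\{m,n\}\le\Lambda d$ and $r\le cd$, and put*

$$\mathcal C_K=\frac{2Kq(p+\zeta r)+2\zeta r^2}{m+n}.$$

*For every target, every keep-and-refresh method, all integers $K\ge0$ and $1\le h\le cd$, and every $\lambda>0$,*

$$\mathbb E\Big[\det\big(I+X_KX_K^\top/\lambda\big)^{-1}\Big]\le 2e^{\mathcal C_K}\prod_{i=1}^h\big(1+\sigma_i^2/\lambda\big)^{-1}.\tag{5}$$

*Consequently, for every $\delta>0$,*

$$\mathbb P\big(\|X_K\|_F^2\le\delta\big)\le2e^{\mathcal C_K+h-\mathcal I_h(\delta)},\tag{6}$$

*and $\mathbb E\|X_K\|_F^2\le\delta$ implies $\mathcal C_K\ge\mathcal I_h(\delta)-h-\log2$.*

*If $p$ is chosen adaptively at each refresh, the same statements hold with $q(p+\zeta r)$ replaced by $(\tfrac14+\zeta)r^2$.*

**Theorem 2 (Convergence of alternating adaptation)** *Let $1\le p<r<d$ and $\delta>0$. Algorithm 1, given $\Delta$ and $\lambda=\delta/(6s)$, achieves $\mathbb E\|X_K\|_F^2\le\delta$ with*

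$$K\le\frac{m+n}{2pq}\Big[\mathcal I_s(\delta/6)+3p\log\Big(1+\frac{6s\sigma_1^2}{\delta}\Big)\Big]+\lceil s/p\rceil .\tag{7}$$

*On the loss (2), a method that is given $s$ but not $\Delta$ achieves the same error. It uses $O(\lceil s/p\rceil(m+n)/q)$ additional intervals, each with $r^2+1$ exact function values at perturbations in the current search space.*

**Corollary 1 (Optimal refresh complexity)** *Under the hypotheses of Theorem 1, with $p\ge1$ and $h=\min\{s,\lfloor cd\rfloor\}$,*

$$\frac{(m+n)h}{2q(p+\zeta r)}\le\underline\kappa\le\overline\kappa\le\frac{(m+n)(s+3p)}{2pq}.\tag{8}$$

*Next, consider any sequence of instances in which $m/n$, $n/m$ and $r/p$ are bounded, $r+s=o(d)$, and $s+p\log(2+s\sigma_1^2/\delta)=o(\mathcal I_s(\delta))$. Then*

$$K^\star(\delta)=(1+o(1))\,\frac{m+n}{2p(r-p)}\,\mathcal I_s(\delta).\tag{9}$$

For $s$ equal singular values and $\delta=\varepsilon\|\Delta\|_F^2$, we have $\mathcal I_s(\delta)=s\log(1+1/\varepsilon)$. The last hypothesis then says only that $s/p\to\infty$ and $\varepsilon\to0$, at any relative speed.

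**Remark 1 (Comparison with random refresh)** Suppose that $r\ll s\ll d$ and that the aspect ratio is bounded. By (8), the best speed-up in the linear rate is

$$\Big(\frac{4p(r-p)}{r^2}+o(1)\Big)\frac{mn}{2(m+n)s}.$$

For even $r$ this is maximized at $p=r/2$, and the last part of Theorem 1 shows that no adaptive schedule for $p$ does better.

Suppose instead that $s\ge cd$, with $c$ taken from Theorem 1 for $\zeta=1/2$. Then (8) gives $\underline\kappa\ge c\,mn/(4r^2)\ge(c/4)\kappa_{\rm rnd}$. For such targets, retention gains at most a factor depending on $\Lambda$.

**Remark 2 (Comparison with one-step capture)** A random subspace captures an expected fraction $r^2/(mn)$ of the squared Frobenius norm of the gradient (Anonymous, 2026, Equation 9). A well-aligned subspace can capture much more, but this cannot be sustained.

Assume the hypotheses of Theorem 1, and suppose that every interval minimizes (2) over its search space. If $e_k$ is the fraction captured in interval $k$, then $\|X_K\|_F^2=\|\Delta\|_F^2\prod_{k\le K}(1-e_k)$. Apply (6) with $h=\min\{s,\lfloor cd\rfloor\}$ and $h\log(1/\delta)=\mathcal C_K+2\log K$. The resulting probabilities are summable, so the Borel–Cantelli lemma gives

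$$\limsup_{K\to\infty}\frac1K\sum_{k\le K}e_k\le\frac{2q(p+\zeta r)}{(m+n)h}\qquad\text{almost surely.}$$

## 5 COMPARISON OF RATES

Table 1 collects Proposition 1 and Corollary 1. It assumes a bounded aspect ratio and $r=o(d)$. Except in the first row, it also assumes that $r/p$ is bounded.

Table 1: Optimal number of refreshes per unit of $\log(1/\delta)$. The first four rows hold up to a factor $1+o(1)$.

| Regime | Cost | Attained by |
|---|---|---|
| $p=0$, any rank | $mn/r^2$ | random refresh |
| $s\le p$ | $\max\{m,n\}/q$ | matched retention |
| $m=n$, $p$ divides $s$, $s=o(d)$ | $ns/(pq)$ | matched retention |
| $p\ll s\ll d$ | $(m+n)s/(2pq)$ | Algorithm 1 |
| $s\asymp d$ | $\Theta(mn/(pq))$ | Algorithm 1 |

In the fourth regime, Algorithm 1 improves on the matched scheme of Proposition 1 by the factor $2\max\{m,n\}/(m+n)$. This factor is $1.6$ at aspect ratio four.

If the bases could be chosen freely, as in the oracle problem of Anonymous (2026, Equation 11), then $\lceil s/r\rceil$ intervals would reach the target exactly. The costs in Table 1 are therefore the price of assembling directions from random vectors.

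## 6 CONCLUSION

For bounded aspect ratio and $p\asymp r\ll s\ll d$, a keep-and-refresh step has asymptotic capacity $2p(r-p)/(m+n)$. Better gradient estimates, inner optimizers or retention rules cannot raise it. A faster method has to change how new directions are generated, or allow updates outside the search space.

The results have several limits. We do not claim that DAZM attains the capacity, and Algorithm 1 demonstrates tightness rather than offering a practical optimizer. The constant $c$ is small and unoptimized, so we draw no numerical conclusion for particular language models. The bound concerns a prescribed target and need not constrain a loss with many distant minimizers. Outside the cases in Table 1 and (9), we have not determined the leading constant.

## APPENDIX

## A AUXILIARY LEMMAS

Define the effective rank

$$\operatorname{df}(Y)=\operatorname{tr}\big(I-(I+YY^\top)^{-1}\big)=\sum_i\frac{\sigma_i(Y)^2}{1+\sigma_i(Y)^2}.$$

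By interlacing, appending a row or a column increases $\operatorname{df}$ by an amount in $[0,1]$. Since $\log(1+y)\ge y\log2$ on $[0,1]$, we also have

$$f(\sqrt2\,Y)-f(Y)\ge\operatorname{df}(Y)\log2,\qquad \operatorname{df}(\sqrt2\,Y)\le2\operatorname{df}(Y).\tag{10}$$

If $G$ has orthonormal columns, the matrix determinant lemma applied to $I+Y^\top Y-Y^\top GG^\top Y$ gives

$$f\big((I-GG^\top)Y\big)=f(Y)+\log\det\big(G^\top(I+YY^\top)^{-1}G\big).\tag{11}$$

For positive definite $S'$ and $T$, let $\mathcal L_T(S')=\sum_j(\log\mu_j-\tau)_+$, where the $\mu_j$ are the eigenvalues of $S'^{-1}T$. This quantity is invariant under a simultaneous congruence of $S'$ and $T$. Decreasing $S'$ increases every $\mu_j$, so

$$0\le\mathcal L_T(S'')-\mathcal L_T(S')\le\log\det S'-\log\det S''\qquad\text{if }0\prec S''\preceq S'.\tag{12}$$

In the notation (3), the eigenvalues of $S^{-1}T$ and of $I+BS^{-1}B^\top$ agree apart from ones. Hence $\Pi^{\rm L}=\Phi-\mathcal L_T(S)$.

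**Lemma 1 (Deterministic properties)** *The potential $\Pi^{\rm L}(X;U,V)$ is unchanged when an element of $\mathcal S(U,V)$ is added to $X$. It does not increase when $U$ or $V$ is enlarged, and*

$$f(Q_UX)\le\Pi^{\rm L}(X;U,V)\le\min\{f(X),\ f(Q_UX)+\tau\dim U\}.\tag{13}$$

*Enlarging $V$ does not increase any of the ordered eigenvalues $\beta_j$. The transposed statements hold for $\Pi^{\rm R}$.*

**Proof.** The definition does not involve $M$, which proves invariance.

Put $Y=[C\ Z]$ and $H=I+Y^\top Y$. The lower right block of $H$ is $S$. Let $H_0\succ0$ be its Schur complement and let $M_0=BS^{-1}Z^\top C$. The determinant lemma and block inversion give

$$f(X)=f(Y)+\log\det\big(I+BS^{-1}B^\top+(M-M_0)H_0^{-1}(M-M_0)^\top\big).$$

Therefore $\Phi(X;U,V)=\min_{D\in\mathcal S(U,V)}f(X+D)$. In particular, $\Phi\le f(X)$ and $\Phi$ is nonincreasing in $U$. Together with (4), this proves (13).

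Enlarging $U$ leaves $T$ unchanged and decreases $S$. By (12), $\Pi^{\rm L}=\Phi-\mathcal L_T(S)$ does not increase.

Finally, $(I+BS^{-1}B^\top)^{-1}$ is the compression of $(I+XQ_VX^\top)^{-1}$ to $U$. This compression increases when $V$ is enlarged. Thus no $\beta_j$ increases, and the first expression in (4) completes the proof. ∎

For a random variable $\xi$, write $\mathcal M(\xi)=\frac16\log\mathbb Ee^{6\xi}$. The inequalities of Hölder and Jensen give, without any independence assumption,

$$\log\mathbb E\exp\Big(\sum_{i=1}^6w_i\xi_i\Big)\le\sum_{i=1}^6w_i\mathcal M(\xi_i)\qquad\text{for }w_i\in[0,1].\tag{14}$$

**Lemma 2 (Random compression)** *For every $\eta\in(0,1)$ there is $a>0$ with the following property. Let $G$ be a uniformly random $D\times q$ matrix with orthonormal columns, where $1\le q\le aD$. Let $0\prec R\preceq I$ satisfy $\operatorname{tr}(I-R)\le aD$, let $0\preceq N\preceq I$, and let $b\in[1,2]$. Suppose that*

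- *$\xi\le-\log\det(G^\top RG)$ always, and*
- *$\xi\le b\operatorname{tr}(G^\top NG)$ on the event $\mathcal G=\{G^\top RG\succeq(1-\eta)I\}$.*

*Then $\mathcal M(\xi)\le\frac qD\big(b(1+\eta)\operatorname{tr}N+\eta\big)$.*

**Proof.** Since $D\ge1/a$, taking $a$ small also makes $D$ large. Write a standard Gaussian $D\times q$ matrix as $\Gamma=G(\Gamma^\top\Gamma)^{1/2}$. We use two standard facts (Muirhead, 1982). The matrices $G$ and $\Gamma^\top\Gamma$ are independent, and $\det(\Gamma^\top\Gamma)$ is distributed as a product of independent variables $\chi^2_D,\dots,\chi^2_{D-q+1}$.

*Exponential moment.* We have $\mathbb E[\Gamma\Gamma^\top\mid G]=D\,GG^\top$. For $0\le\theta<D/2$, conditional Jensen gives

$$\mathbb Ee^{\theta\operatorname{tr}(G^\top NG)}\le\det(I-2\theta N/D)^{-q/2}\le\exp\Big(\frac{q\theta\operatorname{tr}N}{D-2\theta}\Big).\tag{15}$$

*Probability of $\mathcal G^c$.* For a fixed unit vector $x\in\mathbb R^q$, the vector $u=Gx$ is uniform on the sphere. Apply (15) with one column, the matrix $I-R$ and $\theta=D/4$. This yields

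$$\mathbb P\big(u^\top(I-R)u>\eta/2\big)\le e^{aD/2-\eta D/8}.$$

The unit sphere of $\mathbb R^q$ has a $1/4$-net of size at most $9^q$. The norm of a positive semidefinite matrix is at most twice the maximum of its quadratic form on this net (Vershynin, 2018). Hence $\mathbb P(\mathcal G^c)\le9^qe^{aD/2-\eta D/8}$.

*Negative moment.* Let $P_0$ be the spectral projector of $R$ for eigenvalues at least $1/2$. Its rank $D'$ is at least $(1-2a)D$, and $R\succeq P_0/2$. Independence and the identity $\mathbb E(\chi_k^2)^{-12}=\prod_{j=1}^{12}(k-2j)^{-1}$ give, for small $a$,

$$\mathbb E\det(G^\top P_0G)^{-12}=\frac{\mathbb E\det(\Gamma^\top P_0\Gamma)^{-12}}{\mathbb E\det(\Gamma^\top\Gamma)^{-12}}=\prod_{i=0}^{q-1}\prod_{j=1}^{12}\frac{D-i-2j}{D'-i-2j}\le2^{12q}.$$

It follows that $\mathbb Ee^{12\xi}\le4^{12q}$.

*Conclusion.* If $a\le\eta/320$, Cauchy–Schwarz gives $\mathbb E[e^{6\xi};\mathcal G^c]\le e^{-\eta D/32}$. On $\mathcal G$, apply (15) with $\theta=6b$. Since $\log(e^x+y)\le x+y$ for $x,y\ge0$,

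$$\mathcal M(\xi)\le\frac{bq\operatorname{tr}N}{D-24}+e^{-\eta D/32}.$$

This implies the claim once $a$ is small enough. ∎

**Lemma 3 (One refresh)** *Fix $\zeta\in(0,1)$ and $\Lambda\ge1$, and set $\tau=\zeta/(24\Lambda)$. There is $c_1>0$ with the following property. Suppose that $\max\{m,n\}\le\Lambda d$ and $0\le p<r\le c_1d$. Let $E$ and $F$ have dimension $p$, and suppose that $\operatorname{df}(Q_EXQ_F)\le c_1d$. If $U,V$ arise from $E,F$ by a refresh, then*

$$\log\mathbb E\exp\big(\Pi(X;E,F)-\Pi(X;U,V)\big)\le\frac{q(2p+\zeta r)}{m+n}.$$

**Proof.** Set $\eta=\tau^2/4$ and $b=1+2\tau$. Take $a$ from Lemma 2 and let $c_1=\min\{a/4,\eta\}$.

We suppress $X$ from the notation and take the blocks (3) relative to $(E,F)$. The new directions are given by independent uniform orthonormal $q$-frames $G$ in $E^\perp$ and $G'$ in $F^\perp$.

Every application of Lemma 2 below has $\operatorname{tr}(I-R)\le\operatorname{df}(Z)+r\le2c_1d$ and $\operatorname{tr}N\le r$. For $D=m-p\ge(1-\eta)m$, its conclusion implies

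$$\mathcal M(\xi)\le\frac qm(\operatorname{tr}N+4\tau r).\tag{16}$$

For $D=n-p$, the same holds with $n$ in place of $m$.

We bound the decrease of $\Pi^{\rm L}$ by enlarging the left space first.

*Step 1: writing.* Let $\xi_1=\Phi(E,F)-\Phi(U,F)$. Put

$$R_0=(I+ZZ^\top)^{-1},\qquad R_1=(I+ZZ^\top+CC^\top)^{-1},\qquad N_1=R_0-R_1 .$$

Then $0\preceq N_1\preceq I$ and $\operatorname{rank}N_1\le p$. By (11),

$$\xi_1=\log\det(G^\top R_0G)-\log\det(G^\top R_1G).$$

This is at most $-\log\det(G^\top R_1G)$. It is also at most $\operatorname{tr}\big((G^\top R_1G)^{-1}G^\top N_1G\big)$, by concavity of $\log\det$. Since $(1-\eta)^{-1}\le b$, Lemma 2 applies with $R=R_1$. Thus (16) holds for $(\xi_1,N_1)$.

*Step 2: steering.* Passing from $E$ to $U$ leaves $T$ unchanged and replaces $S$ by $S_+=S-Z^\top GG^\top Z$. Hence

$$\Pi^{\rm L}(E,F)-\Pi^{\rm L}(U,F)=\xi_1+\xi_2,\qquad \xi_2=\mathcal L_T(S_+)-\mathcal L_T(S).$$

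By (12) and (11), $\xi_2\le-\log\det(G^\top R_0G)$.

Now assume that $G^\top R_0G\succeq(1-\eta)I$. The matrix $Y=G^\top ZS^{-1/2}$ satisfies $YY^\top=I-G^\top R_0G\preceq\eta I$. Let $P$ project onto the row space of $BS^{-1/2}$, and let $P^\perp=I-P$.

Congruence by $S^{-1/2}$ sends $S$ to $I$ and $S_+$ to $I-Y^\top Y$. It sends $T$ to

$$T_0=I+S^{-1/2}B^\top BS^{-1/2},$$

which is block diagonal with respect to $P$ and equals the identity on the range of $P^\perp$. Young's inequality gives

$$Y^\top Y\preceq(1+\tau)PY^\top YP+(1+\tau^{-1})P^\perp Y^\top YP^\perp .$$

Since $(1+\tau^{-1})\eta\le\tau/2\le1-e^{-\tau}$, it follows that

$$I-Y^\top Y\succeq\big(P-(1+\tau)PY^\top YP\big)+e^{-\tau}P^\perp\succ0 .$$

By (12), replacing $I-Y^\top Y$ by this block diagonal matrix can only increase $\mathcal L_{T_0}$. On the second block, all generalized eigenvalues equal $e^\tau$ and contribute zero. On the first block, (12) gives

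$$\xi_2\le-\log\det\big(I-(1+\tau)PY^\top YP\big)\le\frac{1+\tau}{1-(1+\tau)\eta}\|YP\|_F^2\le b\operatorname{tr}(G^\top N_2G),$$

where $N_2=ZS^{-1/2}PS^{-1/2}Z^\top\preceq I$. Lemma 2 applies with $R=R_0$, so (16) holds for $(\xi_2,N_2)$. Moreover,

$$\operatorname{tr}N_2=\operatorname{tr}\big(P(I-S^{-1})\big).\tag{17}$$

*Step 3: the opposite side.* Condition on $U$ and enlarge $F$ to $V$. The term $f(Q_UX)$ is unchanged, and by Lemma 1 no $\beta_j$ increases.

The function $2\tau\log(1+x/\tau)-\min\{\log(1+x),\tau\}$ is nondecreasing on $x\ge0$. Indeed, for $x\le e^\tau-1\le\tau/(1-\tau)$ we have $2\tau/(\tau+x)\ge1/(1+x)$. Consequently

$$\Pi^{\rm L}(U,F)-\Pi^{\rm L}(U,V)\le2\tau\xi_3,$$

where $\xi_3$ is the decrease of $\sum_j\log(1+\beta_j/\tau)$.

Let $\bar B,\bar Z,\bar S$ be the blocks relative to $(U,F)$, and put $\bar T=\bar S+\bar B^\top\bar B/\tau$. Before the enlargement,

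$$\sum_j\log(1+\beta_j/\tau)=f\begin{pmatrix}\bar B/\sqrt\tau\\ \bar Z\end{pmatrix}-f(\bar Z).$$

The transposed form of (11) therefore gives

$$\xi_3=\log\det(G'^\top\bar S^{-1}G')-\log\det(G'^\top\bar T^{-1}G').$$

As in Step 1, Lemma 2 applies with $R=\bar T^{-1}$ and $N=\bar S^{-1}-\bar T^{-1}$, which has rank at most $r$. Thus $\mathcal M(\xi_3)\le2qr/n$. This bound is uniform in $U$, so it also holds unconditionally.

*Step 4: the shared budget.* Treat $\Pi^{\rm R}$ in the same way, now enlarging the *right* space first. This produces $\xi_1',\xi_2',\xi_3'$ and matrices $N_1',N_2'$. All four matrices $N_1,N_2,N_1',N_2'$ are evaluated at the same state $(X;E,F)$. In particular,

$$N_1'=S^{-1}-T^{-1}=S^{-1/2}(I-T_0^{-1})S^{-1/2}\preceq S^{-1/2}PS^{-1/2}.$$

Combining this with (17) gives the first inequality below, and transposition gives the second:

$$\operatorname{tr}N_2+\operatorname{tr}N_1'\le\operatorname{tr}P\le p,\qquad \operatorname{tr}N_2'+\operatorname{tr}N_1\le p .\tag{18}$$

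The decrease of $\Pi$ is at most

$$\frac{m(\xi_1+\xi_2+2\tau\xi_3)+n(\xi_1'+\xi_2'+2\tau\xi_3')}{m+n}.$$

By (14), (16) and (18), the logarithm of its exponential moment is at most

$$\frac q{m+n}\Big[2p+16\tau r+4\tau r\Big(\frac mn+\frac nm\Big)\Big]\le\frac{q(2p+24\Lambda\tau r)}{m+n}=\frac{q(2p+\zeta r)}{m+n}.\qquad∎$$

**Lemma 4 (Steering and writing)** *Consider $k\ge1$ consecutive intervals, relabeled $1,\dots,k$, and let $E_0$ be the left subspace kept just before them. Condition on the past up to the choice of $E_0$. Put $\theta=(1-q/(m-p))^k$. For a fixed unit vector $a$, define $g_0=Q_{E_0}a$ and $g_i=Q_{U_i}g_{i-1}$.*

*(i) If every $E_i$ contains $P_{U_i}a$, then $\hat a=P_{U_k}a$ lies in $E_k$ and $\mathbb E\|a-\hat a\|^2\le\theta$.*

*(ii) For every retention rule, the vector*

$$\tilde a=P_{E_0}a+\frac1{1-\theta}\sum_{i=1}^kP_{U_i}g_{i-1}$$

*satisfies $\mathbb E\tilde a=a$ and $\mathbb E\|a-\tilde a\|^2\le\theta/(1-\theta)$.*

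*The same statements hold on the right, with $n$ in place of $m$.*

**Proof.** We have $g_0\perp E_0$. For $i\ge1$ we have $g_i\perp U_i\supset E_i$. Each step therefore removes from $g_{i-1}$ its projection onto a uniform $q$-dimensional subspace of $E_{i-1}^\perp$. This multiplies both its conditional mean and its conditional expected squared norm by $1-q/(m-p)$. Thus

$$\mathbb Eg_k=\theta g_0,\qquad \mathbb E\|g_k\|^2=\theta\|g_0\|^2 .$$

In case (i), induction shows that $a-g_{i-1}\in E_{i-1}\subset U_i$ and hence $g_i=Q_{U_i}a$. So $a-\hat a=g_k$.

In case (ii), the sum telescopes and $a-\tilde a=(g_k-\theta g_0)/(1-\theta)$. This vector has mean zero and second moment $\theta\|g_0\|^2/(1-\theta)$. ∎

We apply Lemma 4 column by column. Part (i) can be arranged for up to $p$ columns at once.

In part (ii), the $i$th summand lies in $U_i$ and is known in interval $i$, while $P_{E_0}a\in U_1$. Hence $\tilde av^\top$ is a sum of admissible updates whenever $v$ is held on the right. In the very first interval of a run, we treat the first $p$ initial Gaussian vectors as the kept ones.

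## B CONVERGENCE THEOREMS

### B.1 CAPACITY BOUND

**Proof of Theorem 1.** By scaling, assume that $\lambda=1$. Take $\tau$ and $c_1$ from Lemma 3, and let $c\le c_1/16$.

A method can make the effective rank of its residual too large for Lemma 3. To handle this, we sum over resolutions. Write $X^{(j)}=2^{-j/2}X$ and define

$$w_j(X;U,V)=2^{-(h+1)j}\exp\big(-\Pi(X^{(j)};U,V)\big),\qquad \Xi=\sum_{j\ge0}w_j\le2 .$$

By Lemma 1, an update leaves $\Xi$ unchanged, and passing to the kept subspaces does not increase it. It remains to bound the effect of a refresh from $(E,F)$ to $(U,V)$. Condition on the past, and let $j_*$ be the least $j\ge0$ with $\operatorname{df}(Q_EX^{(j)}Q_F)\le c_1d$.

*Coarse resolutions.* For $j\ge j_*$, Lemma 3 gives

$$\mathbb E\,w_j(X;U,V)\le e^{q(2p+\zeta r)/(m+n)}\,w_j(X;E,F).\tag{19}$$

*Fine resolutions.* For $j<j_*$, (10) gives $\operatorname{df}(Q_EX^{(j+1)}Q_F)>c_1d/2$. Whatever the outcome of the refresh, both $Q_UX^{(j+1)}$ and $X^{(j+1)}Q_V$ then have effective rank at least $c_1d/2-r$. By (10) and (13),

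$$\Pi(X^{(j)};U,V)-\Pi(X^{(j+1)};U,V)\ge(c_1d/2-r)\log2-\tau r\ge(c_1d/2-2r)\log2 .$$

Since $h+1+2r\le4cd\le c_1d/4$, we obtain $w_j\le2^{-c_1d/4}w_{j+1}$ after the refresh. Summing the geometric series gives

$$\sum_{j<j_*}w_j(X;U,V)\le2^{1-c_1d/4}\,w_{j_*}(X;U,V).\tag{20}$$

*Combining the two ranges.* The hypothesis $r\le cd$ forces $d\ge1/c$. Decrease $c$, depending only on $\zeta$ and $\Lambda$, so that $2^{1-c_1d/4}\le\zeta/((1+\Lambda)d)$ for all $d\ge1/c$. The right side is at most $\zeta qr/(m+n)$. Equations (19) and (20) now give

$$\mathbb E\,\Xi(X;U,V)\le\exp\Big(\frac{2q(p+\zeta r)}{m+n}\Big)\,\Xi(X;E,F).\tag{21}$$

*Initial and final values.* The initial draw is a refresh from the zero subspaces. For it, (21) holds with $p=0$ and $q=r$. Moreover,

$$\Pi(\Delta^{(j)};0,0)=f(\Delta^{(j)})\ge\sum_{i\le h}\log(1+\sigma_i^2)-hj\log2 .$$

Hence $\Xi(\Delta;0,0)\le2\prod_{i\le h}(1+\sigma_i^2)^{-1}$. At the end, (13) gives $\Xi(X_K;U_K,V_K)\ge w_0\ge e^{-f(X_K)}$. Iterating (21) proves (5).

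*Consequences.* Take $\lambda=\delta/h$ in (5) and use $f(Y)\le\|Y\|_F^2$. This gives

$$\mathbb E\exp\big(-h\|X_K\|_F^2/\delta\big)\le2e^{\mathcal C_K-\mathcal I_h(\delta)}.$$

Markov's inequality yields (6), and Jensen's inequality yields the statement in expectation.

Finally, (21) holds conditionally for every $0\le p<r$, and $q(p+\zeta r)\le(\frac14+\zeta)r^2$. This covers adaptive choices of $p$. ∎

If the initial bases are arbitrary rather than random, (13) and interlacing give the same conclusions with $\sigma_{i+r}$ in place of $\sigma_i$.

### B.2 ALTERNATING SUBSPACE ADAPTATION

**Proof of Theorem 2.**

*Error.* In phase $j$, the parameter of Lemma 4 satisfies $\theta_j\le e^{-L_j}$. Every singular value $\sigma$ in block $j$ or $j+1$ therefore satisfies

$$\sigma^2\theta_j\le\frac{\sigma^2\theta_j}{1-\theta_j}\le\lambda .\tag{22}$$

The final residual is

$$X_K=\sum_{j\text{ odd}}(A_j-\hat A_j)\Sigma_jA_j'^\top+\sum_{j\text{ even}}A_j\Sigma_j(A_j'-\hat A_j')^\top+\sum_j\mathcal E_j ,$$

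where all sums are over $1\le j\le J$ and

$$\mathcal E_j=\begin{cases}\hat A_j\Sigma_j(A_j'-\tilde A_j')^\top,&j\text{ odd},\\ (A_j-\tilde A_j)\Sigma_j\hat A_j'^\top,&j\text{ even}.\end{cases}$$

The terms of the first sum have orthogonal row spaces, and those of the second have orthogonal column spaces. By Lemma 4(i) and (22), the expected squared norms of these two sums add up to at most $s\lambda$.

The steered factor in $\mathcal E_j$ is fixed before phase $j$. It is a projection of an orthonormal frame, so its operator norm is at most one. By Lemma 4(ii), the $\mathcal E_j$ are martingale differences, and (22) gives $\mathbb E\|\sum_j\mathcal E_j\|_F^2\le s\lambda$. Therefore

$$\mathbb E\|X_K\|_F^2\le3(s\lambda+s\lambda)=\delta .$$

*Number of refreshes.* Let $d_j=m$ for even $j$ and $d_j=n$ for odd $j$. The sequence $L_j$ is nonnegative and nonincreasing, so its alternating sum lies in $[0,L_0]$. For $j\ge2$, the quantity $pL_j$ is at most the sum of $\log(1+\sigma_i^2/\lambda)$ over block $j-1$. Thus

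$$\sum_{j=0}^Jd_jL_j\le\frac{m+n}2\Big(L_0+\sum_{j=0}^JL_j\Big)\le\frac{m+n}2\Big(3L_1+\frac{\mathcal I_s(\delta/6)}p\Big).$$

Divide by $q$. Rounding adds at most $J+1$ intervals, and the number of refreshes is one less than the number of intervals. This proves (7).

*Function values.* Leave the weights at $W_{\rm init}$. For unit vectors $u\in U_k$ and $v\in V_k$,

$$\mathcal F(W_{\rm init}+uv^\top)-\mathcal F(W_{\rm init})=\tfrac12-u^\top\Delta v .$$

Hence $r^2+1$ function values reveal $P_{U_k}\Delta P_{V_k}$.

For $\lceil p/q\rceil$ intervals, keep the $p$ newest of the Gaussian vectors spanning each side. Then hold these vectors for $\lceil\max\{m,n\}/q\rceil$ intervals. Almost surely, the fresh vectors drawn during the hold span $\mathbb R^m$ and $\mathbb R^n$. The method therefore learns $\omega^\top\Delta$ and $\Delta\omega'$ for every held left vector $\omega$ and every held right vector $\omega'$.

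After $J$ repetitions it knows $\Omega^\top\Delta$ and $\Delta\Omega'$, where $\Omega$ and $\Omega'$ are Gaussian matrices with $Jp\ge s$ columns. Almost surely, $\Omega^\top$ and $\Omega'^\top$ are injective on the column space and the row space of $\Delta$, respectively. The generalized Nyström formula (see Nakatsukasa, 2020) is then exact:

$$\Delta=\Delta\Omega'(\Omega^\top\Delta\Omega')^+\Omega^\top\Delta .$$

The method now runs Algorithm 1. ∎

**Proof of Corollary 1.** For $h\le s$ we have $\mathcal I_h(\delta)=h\log(1/\delta)+O(1)$ as $\delta\to0$. Theorems 1 and 2 then give (8).

For (9), fix $\zeta$. Theorem 1 eventually applies with $h=s$. The terms $s$, $\log2$ and $2\zeta r^2/(m+n)\le r$ are all $o(\mathcal I_s(\delta))$. Hence

$$K^\star(\delta)\ge(1-o(1))\,\frac{(m+n)\,\mathcal I_s(\delta)}{2q(p+\zeta r)}.$$

Since $r/p$ is bounded, letting $\zeta\to0$ proves the lower bound.

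For the upper bound, use $\mathcal I_s(\delta/6)\le\mathcal I_s(\delta)+s\log6$ and $\lceil s/p\rceil\le\frac{m+n}{2pq}(s+p)$ in (7). By hypothesis, every term other than $\frac{m+n}{2pq}\mathcal I_s(\delta)$ is of lower order. ∎

### B.3 ELEMENTARY BENCHMARKS

**Proof of Proposition 1.** Let $p=0$ and put $X_{-1}=\Delta$. Every method satisfies

$$\|X_k\|_F^2\ge\|X_{k-1}\|_F^2-\|P_{U_k}X_{k-1}P_{V_k}\|_F^2,$$

with equality for the update $P_{U_k}X_{k-1}P_{V_k}$. The conditional expectation of the right side is $(1-r^2/(mn))\|X_{k-1}\|_F^2$. This gives $\kappa_{\rm rnd}$.

Now let $p\ge1$, and assume by symmetry that $m\ge n$. The quantity $\|Q_UX\|_F^2$ is unchanged by updates and does not decrease when directions are discarded. A refresh multiplies its conditional expectation by $1-q/(m-p)$. Hence

$$\mathbb E\|X_K\|_F^2\ge\Big(1-\frac rm\Big)\Big(1-\frac q{m-p}\Big)^K\|\Delta\|_F^2,$$

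which proves $\underline\kappa\ge\kappa_0$.

For the upper bound, spend $k$ intervals on each block $j$. Steer the left side towards $A_j$ and the right side towards $A_j'$, and add $\hat A_j\Sigma_j\hat A_j'^\top$ in the last interval. The error of this block is the orthogonal sum

$$(A_j-\hat A_j)\Sigma_jA_j'^\top+\hat A_j\Sigma_j(A_j'-\hat A_j')^\top .$$

By Lemma 4(i), its expected squared norm is at most $2e^{-k/\kappa_0}\|\Sigma_j\|_F^2$. After $Jk$ intervals, Cauchy–Schwarz bounds the total mean squared error by $2Je^{-k/\kappa_0}\|\Delta\|_F^2$. Thus $\overline\kappa\le J\kappa_0$. ∎
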